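# Tight Cost of Projection-Free Optimization (even with Preprocessing) over Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods built on membership tests and gauge mappings aim to match the rate of projected gradient descent with about $n$ queries to the constraint set per iteration, whereas a projection takes about $n^2$. We prove that this is impossible on general convex sets. For $C\log^2(1/\epsilon)\le n\le\epsilon^{-2}$, finding an $\epsilon$-stationary point of a smooth objective over a convex body in $\mathbb R^n$ takes $\tilde\Theta(n^2\epsilon^{-2})$ queries, the price of one full projection per gradient step. For larger $n$ and well-rounded bodies, the answer is $\tilde\Theta(n\epsilon^{-4})$. The lower bound holds for randomized algorithms, exact real-valued gauge evaluations, and explicit quadratic objectives. It persists when the algorithm receives $2^{cn}$ bits of arbitrary precomputed information about the body. Hence no homeomorphism onto the ball, designed or learned, gives both cheap iterations and the projected gradient rate on all bodies unless it occupies exponential space. We also determine the cost for convex and strongly convex objectives in the same model.

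## 1 Introduction

Projected gradient descent (PGD) finds an $\epsilon$-stationary point of a smooth function over a compact convex set in $\mathcal O(\epsilon^{-2})$ iterations. If the set is available through membership tests, each projection can be computed with $\tilde{\mathcal O}(n^2)$ of them [LSV18]. Projection-free methods try to avoid this expense by working with the gauge of the set [Mha22, LBGH23, LG23, Gri24].

Liu, Liang and Chen [LLC25] asked whether fast convergence and cheap iterations are compatible on a general compact convex set. Their method, Hom-PGD, transports the problem to a ball by a homeomorphism and uses $\tilde{\mathcal O}(n)$ membership tests per iteration. Its analysis assumes a homeomorphism with a non-singular Lipschitz Jacobian, which a body with corners does not have. They suggest that better homeomorphisms, including learned ones, could extend the approach.

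Existing lower bounds (Table 1) do not settle the matter. One convex problem can require nearly $n^2$ queries [Ker26, Vem26]. However, all $\epsilon^{-2}$ projections of PGD are onto the *same* set, at nearby points, so their cost might be shared. It might also be paid in advance, when the homeomorphism is built. Appendix A discusses related work.

Table 1: Lower bounds related to projection-free optimization.

| Reference | Objective | Oracle | Algorithms | Preprocessing | Queries |
|---|---|---|---|---|---|
| [Ker26] | non-smooth C | exact values | deterministic | none | $\tilde\Omega(n^2)$ |
| [Vem26] | linear | membership | randomized | none | $\tilde\Omega(n^2)$ |
| [LP26] | weakly convex | subgradients | randomized | none | $\Omega(\epsilon^{-4})$, large $n$ |
| [arX26a] | quadratic NC | projection | deterministic | none | $\Omega(\epsilon^{-2})$ |
| **Theorem 1** | quadratic NC | exact gauge | randomized | $2^{cn}$ bits | $\tilde\Theta(n\min\{n,\epsilon^{-2}\}\,\epsilon^{-2})$ |
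| **Theorem 2** | linear | exact gauge | randomized | $2^{cn}$ bits | $\tilde\Theta(n\min\{n,\epsilon^{-2}\})$ |
| **Theorem 2** | quadratic SC | exact gauge | randomized | $2^{cn}$ bits | $\tilde\Theta(n\min\{n,\epsilon^{-1}\})$ |

*C = convex, SC = strongly convex, NC = non-convex. The matching upper bounds are in Theorem 3.*

The remaining question is:

*Can the cost of projection be shared across iterations, or moved into a precomputed description of the set?*

We show that neither is possible beyond logarithmic factors.

▷ In Sec. 3, we construct a convex body on which finding a stationary point of a quadratic requires solving about $\epsilon^{-2}$ independent projection problems.

▷ In Sec. 4, we prove that the costs of these problems add up, even with exact answers and exponential preprocessing.

▷ In Sec. 5, we deduce a trade-off for every homeomorphic method and a lower bound for zeroth-order weakly convex optimization.

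We know of no earlier bound that multiplies the $n^2$ cost of a projection by the number of gradient steps, even for deterministic algorithms without preprocessing.

## 2 Problem Statement

We study

$$\min_x f(x)\quad\text{s.t.}\quad x\in\mathcal K, \tag{P}$$

where $\mathcal K\subset\mathbb R^n$ is compact and convex, and $\mathcal B(0,r_{\rm i})\subseteq\mathcal K\subseteq\mathcal B(0,3)$ for a known $r_{\rm i}\le1/2$. The body is *well-rounded* if $r_{\rm i}=1/2$. The gradient $\nabla f$ is 1-Lipschitz on $\mathbb R^n$ and has norm at most 1 on $\mathcal B(0,3)$. As in [LLC25], a point $x\in\mathcal K$ is *$\epsilon$-stationary* if $\|G(x)\|\le\epsilon$, where

$$G(x)=x-\Pi_{\mathcal K}(x-\nabla f(x)).$$

**Definition 2.1** (Gauge oracle). A query consists of a point $x$ and a direction $h\ne0$. At cost 1, the oracle reports $x\notin\mathcal K$ or returns the exact number $\max\{\lambda\ge0:x+\lambda h\in\mathcal K\}$. At cost $n$, it also returns an outer normal at that endpoint, or a separating vector if $x\notin\mathcal K$.

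One unit-cost query thus decides membership, or evaluates the gauge mapping about any interior point.

**Definition 2.2** (Preprocessing). An algorithm *with $S$ bits of preprocessing* first receives an arbitrary $S$-bit function of $\mathcal K$. It is then told $f$ and makes adaptive, possibly randomized, gauge queries. Computation is free. Its *cost* is the worst-case total cost of its queries.

All maps are assumed measurable. The letters $c,C$ denote small and large positive absolute constants, and $\mathcal B$ is the unit ball. Tildes hide powers of $\log(n/(\epsilon r_{\rm i}))$.

## 3 Construction of the Hard Instance

### 3.1 Overview

The construction has three layers.

1. A *library* of linear constraints encodes many independent projection problems.
2. A *tree function* has no stationary point until many of these problems have been solved.
3. The body has exponentially many *caps*, each carrying an independent library and tree. The objective selects one cap.

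### 3.2 A Library of Projection Problems

Let $\delta=10^{-3}$, and let $m,q,M$ be positive integers with $m\ge Cq\log(2Mq)$. Fix unit vectors $v_1,\dots,v_M\in\mathbb R^m$ with $|\langle v_i,v_{i'}\rangle|\le\delta/2$ for $i\ne i'$. Random unit vectors have this property.

A *library* consists of independent standard Gaussian *rows* $a_{ij}\in\mathbb R^m$, for $i\le M$ and $j\le q$. Put

$$u_i=\frac1{\sqrt{qm}}\sum_{j}a_{ij},\qquad b_{ij}=\big(v_i,-\sqrt{q/m}\,a_{ij}\big),\qquad p_i=(v_i,u_i),\qquad e_i=(v_i,0).$$

The average of $b_{i1},\dots,b_{iq}$ is $\bar b_i=(v_i,-u_i)$, so $2e_i=p_i+\bar b_i$.

**Definition 3.1** (Good library). A library is *good* if, for all $i,i',j$,

$$\big|\|u_i\|^2-1\big|\le\delta,\qquad\|b_{ij}\|\le3\sqrt q,\qquad\langle b_{ij},p_{i'}\rangle\le\delta .$$

A library is good with probability at least $1/2$ (Appendix B.1). In that case $p_i$ is approximately the projection of $2e_i$ onto the polyhedron $\{\zeta:\langle b_{ij},\zeta\rangle\le\delta\ \forall i,j\}$.

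### 3.3 The Tree Function

Let $\chi(s)=10s^3-15s^4+6s^5$ on $[0,1]$, extended by 0 on the left and 1 on the right. This function is $C^2$ and satisfies

$$\min\{\chi,1-\chi\}^{2/3}\le\chi'\le2,\qquad \chi'\ge1\ \text{ on }[\tfrac14,\tfrac34]. \tag{1}$$

Let $E_0$ be a large absolute constant, and define

$$W_\ell=E_\ell^{9/10},\qquad E_\ell=2E_{\ell-1}+W_{\ell-1},\qquad r_\ell=\sqrt{E_{\ell-1}} .$$

The variable is $z=(z_1,\dots,z_k)$ with $z_\ell\in\mathbb R^{2m}$. At level 1, the *targets* are $p_i^1=p_i$, and $e_i^1=e_i$. At levels $\ell\ge2$, they are $p_i^\ell=(v_i,v_i)$, and $e_i^\ell=p_i^\ell/2$.

Take a complete binary tree with leaves at level 0 and root at level $k$. Give each internal node $\nu$ an independent uniform *address* $i(\nu)\in\{1,\dots,M\}$. Set $H_\nu=0$ at the leaves. For a node $\nu$ at level $\ell$, with children $\nu^-,\nu^+$ and address $i$, write $\zeta=z_\ell/r_\ell$ and define

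$$w=\chi\big(2-8\|\zeta-p_i^\ell\|\big),\qquad\theta=\chi\Big(\frac{4-\langle e_i^\ell,\zeta\rangle}8\Big),\qquad\tau=\chi\Big(2-\frac{H_{\nu^-}}{W_{\ell-1}}\Big),$$

$$A=H_{\nu^-}+E_{\ell-1}+W_{\ell-1}+r_\ell\,\tau\theta,\qquad H_\nu=wH_{\nu^+}+(1-w)A. \tag{2}$$

Once the left child is nearly minimized, $\tau$ turns on a pull toward the target. Reaching the target switches $w$ to 1, which replaces the left child by the right one.

Let $H$ be the function at the root. Put $L=C_0k^2$, with $C_0\ge1$ from Lemma 4.1, and $R=3\sqrt{E_k}$. Define the convex penalty

$$P(z)=\max\Big\{0,\max_{i,j}\langle b_{ij},z_1\rangle-\delta r_1\Big\}+L\sum_{\ell=1}^k\big(\|z_\ell\|^2-(2+\delta)r_\ell^2\big)_+$$

and the rescaled functions

$$F(y)=\frac{(H+P)(Ry)}{3LR^2},\qquad\Psi(y)=F(y)+\frac{\|y\|^2}6. \tag{3}$$

A point $y\in\mathcal B$ is *low* if $H(Ry)\le E_k/4$.

**Parameters.** Suppose $\epsilon\le c$ and $n\ge C\log^2(1/\epsilon)$. Let $\Lambda=\log(n/\epsilon)$ and $\sigma=2^{-11}$. Take the largest $k$ with $600LR\epsilon<\sigma$, and set

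$$m=\Big\lfloor\frac{n-2}{4k}\Big\rfloor,\qquad M=10^4\,4^km^2,\qquad q=\min\{2^k,\lfloor cm/\Lambda\rfloor\}. \tag{4}$$

Since $E_k=\Theta(2^k)$, we have $c\epsilon^{-2}\Lambda^{-4}\le2^k\le\epsilon^{-2}$. Also $m\ge C\Lambda$, $q\ge1$, and the condition of Sec. 3.2 holds.

### 3.4 The Convex Body

Write $x=(g,y,t)$, where $t\in\mathbb R$ and $g$ takes the remaining coordinates, at least $n/2$ of them. Fix $J=\lfloor e^{cn}\rfloor$ unit vectors $g_1,\dots,g_J$ with pairwise inner products at most $\delta$. Let $\Psi_1,\dots,\Psi_J$ be independent copies of $\Psi$, each conditioned on a good library. Define

$$\mathcal K_0=\{\|g\|\le1,\ \|y\|\le1,\ -1\le t\le2\},$$

$$\mathcal K=\big\{x\in\mathcal K_0:\ \Psi_\alpha(y)+4(\langle g_\alpha,g\rangle-1)\le t\ \text{ for all }\alpha\le J\big\}. \tag{5}$$

We call the $\alpha$-th constraint *cap $\alpha$*. The objectives are

$$f_\alpha(x)=\frac1{50}\Big(t-\frac{\|y\|^2}6-40\langle g_\alpha,g\rangle\Big). \tag{6}$$

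They satisfy the assumptions of Sec. 2.

## 4 Performance Analysis

### 4.1 Landscape Analysis

The two statements below assume good libraries. They are proved in Appendix C.

**Lemma 4.1.** *At level $\ell\ge1$, we have $0\le H_\nu\le E_\ell$ and $\|\nabla^2H_\nu\|\le C_0\ell^2$. The function $\Psi$ is convex. On $\mathcal B$, we have $0\le\Psi\le1$, and $F$ is 2-Lipschitz.*

Hence cap $\alpha$ is automatically satisfied at points of $\mathcal K_0$ with $\langle g_\alpha,g\rangle\le1/2$. In particular, $\mathcal K$ is convex and well-rounded.

Write $\partial F(y)=\partial\Psi(y)-y/3$, and let $N$ denote a normal cone.

**Proposition 4.2** (Stationary points are low).

1) *If $y,y^+\in\mathcal B$, $\|y-y^+\|\le\epsilon$ and $\operatorname{dist}(0,\partial F(y^+)+N_{\mathcal B}(y^+))\le200\epsilon$, then $y$ is low.*

2) *If $(g,y,t)$ is $\epsilon$-stationary for $f_\alpha$ on $\mathcal K$, then $y$ is low for cap $\alpha$.*

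### 4.2 Information Analysis

We first consider a game played against an unconditioned library. It has two kinds of moves.

- A *probe* names a subspace $V\subseteq\mathbb R^m$ and a quasi-convex score $s_{ij}:V\to\mathbb R$ for each row. It returns the first index maximizing $s_{ij}(\Pi_Va_{ij})$, together with $\Pi_Va_{ij}$ for that index. Its *weight* is $\dim V+\log(Mq)$.
- A *guess* names a unit vector $h$. It returns every pair $(i,u_i)$ with $\langle h,u_i\rangle\ge1/2$. These indices are *found*.

**Proposition 4.3** (Direct sum). *A player who makes at most $Q'$ guesses, and probes of total weight at most $Z$, finds at least $K$ distinct indices with probability at most*

$$\frac{64Z}{qmK}+Q'Me^{-m/32}.$$

*Proof Intuition.* Probes keep the rows conditionally independent. Information about one row therefore reduces the uncertainty in $u_i$ only at rate $1/q$. An exact real answer carries unboundedly many bits, so we measure progress by a potential that still grows only logarithmically per probe. See Appendix B.3.

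Next consider a single cap. The *exit time* of a segment $[x,x']$ from a constraint is $-1$ if $x$ violates it. Otherwise it is the largest $\lambda\in[0,1]$ such that the constraint holds on $[x,x+\lambda(x'-x)]$.

A *cap query* names a segment in $\mathcal K_0$ and returns its exit time from the cap, at cost 1. At cost $n$, it also returns a normal or separating vector if that time is below 1. A random cap with a set of *winning* points $y$ is *$Q$-hard* if every algorithm using cap queries of total cost at most $Q$ wins with probability at most $1/20$.

**Proposition 4.4** (One cap). *With the low points as winning points, the cap of Sec. 3 is $Q$-hard for $Q=c\,2^kqm/\Lambda$.*

**Proposition 4.5** (Preprocessing). *Let $n\ge C$. Form (5) from independent copies of any $Q$-hard cap with $\Psi$ convex and $0\le\Psi\le1$ on $\mathcal B$. Let $Q,S\le2^{cn}$. An algorithm of cost $Q$ with $S$ bits of preprocessing, given a uniform index $\alpha$, wins for cap $\alpha$ with probability at most $3/20$.*

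Both are proved in Appendix D.

### 4.3 Complexity Analysis

#### 4.3.1 Non-convex Objective $f$

**Theorem 1.** *Let $\epsilon\le c$ and $n\ge C\log^2(1/\epsilon)$. Suppose an algorithm with at most $2^{cn}$ bits of preprocessing returns an $\epsilon$-stationary point with probability at least $1/2$, for every well-rounded $\mathcal K$ and every objective (6). Then its cost is at least*

$$\frac{c\,n\min\{n,\epsilon^{-2}\}}{\epsilon^2\log^{10}(n/\epsilon)}.$$

*Proof.* Take $Q$ from Proposition 4.4. Then $Q\le n^2\epsilon^{-2}\le2^{cn}$. Draw $\mathcal K$ from (5) and $\alpha$ uniformly. By Propositions 4.2 and 4.5, an algorithm of cost at most $Q$ succeeds with probability at most $3/20$. The stated bound follows from

$$2^k\ge c\epsilon^{-2}\Lambda^{-4},\qquad m\ge cn/\Lambda,\qquad q\ge c\min\{n,\epsilon^{-2}\}\Lambda^{-4}.\qquad\square$$

#### 4.3.2 (Strongly) Convex Objective $f$

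**Theorem 2.** *Let $\epsilon\le c$ and $n\ge C$. In the model of Theorem 1, finding $x\in\mathcal K$ with $f(x)\le\min_{\mathcal K}f+\epsilon$ costs at least*

- *$c\,n\min\{n,\epsilon^{-2}\}/\log^2n$ for linear objectives;*
- *$c\,n\min\{n,\epsilon^{-1}\}/\log^2n$ for objectives $\|x-\bar x\|^2/100$.*

#### 4.3.3 Matching Upper Bounds

The following bounds combine known methods. Theorems 2 and 3 are proved in Appendix E.

**Theorem 3.** *Without preprocessing, an $\epsilon$-stationary point of* **P** *can be found with probability $2/3$ using*

$$\tilde{\mathcal O}\big(n\min\{n,(r_{\rm i}\epsilon)^{-2}\}\,\epsilon^{-2}\big)$$

*membership queries. On well-rounded bodies, the bounds of Theorem 2 are attained up to logarithmic factors for all convex objectives and all $\Omega(1)$-strongly convex objectives, respectively.*

**Remark.** (i) For $C\log^2(1/\epsilon)\le n\le\epsilon^{-2}$, PGD that recomputes every projection from scratch is optimal up to logarithmic factors. (ii) The amount of preprocessing allowed is nearly the largest possible. With $2^{\mathcal O(n\log(1/\epsilon))}$ bits one can store a $c\epsilon^2$-net of $\mathcal K$ and optimize over its convex hull without queries.

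## 5 Discussions

### 5.1 Beyond the Gauge Mapping

Suppose each well-rounded body is assigned a map $\psi:\mathcal B\to\mathcal K$ with a description of at most $2^{cn}$ bits, for example the weights of a trained network. Suppose $\psi$ and its Jacobian can be evaluated from this description with gauge queries of cost $\omega$. Theorem 1 immediately gives the following.

**Corollary 5.1.** *Let $n,\epsilon$ be as in Theorem 1. A method that accesses $\mathcal K$ through $T$ such evaluations, and finds an $\epsilon$-stationary point of every well-rounded instance of* **P** *with probability $1/2$, satisfies*

$$T\omega=\tilde\Omega\big(n\min\{n,\epsilon^{-2}\}\,\epsilon^{-2}\big).$$

At the Hom-PGD budget $\omega=\tilde{\mathcal O}(n)$, the number of iterations must exceed that of PGD by a factor $\tilde\Omega(\min\{n,\epsilon^{-2}\})$. This holds for every smoothing, choice of interior point and step-size rule. It is consistent with the rates in [LLC25], which depend on the smoothness of $\psi$. It shows that this dependence cannot be removed by choosing another map.

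### 5.2 Extension to Zeroth-Order Weakly Convex Optimization

**Corollary 5.2.** *Let $n,\epsilon$ be as in Theorem 1. In some dimension at most $n$, consider 2-Lipschitz, $\frac13$-weakly convex functions $F$ on $\mathcal B$. A randomized algorithm needs $\tilde\Omega(n\min\{n,\epsilon^{-2}\}\epsilon^{-2})$ exact function values to come, with probability $1/2$, within $\epsilon$ of a point $y^+$ with $\operatorname{dist}(0,\partial F(y^+)+N_{\mathcal B}(y^+))\le\epsilon$.*

*Proof.* The cap query from $(g_\alpha,y,2)$ to $(g_\alpha,y,-1)$ determines $\Psi(y)$, hence $F(y)$. Apply Propositions 4.2(1) and 4.4. $\square$

## 6 Conclusion and Limitations

We determined, up to logarithmic factors, the query cost of smooth optimization over well-rounded convex bodies. In the non-convex case with $C\log^2(1/\epsilon)\le n\le\epsilon^{-2}$, each gradient step costs a full projection, even after exponential preprocessing.

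There are three **limitations**. (i) The results concern oracle access. They do not restrict methods that read an explicit description of a polyhedron or spectrahedron. (ii) The hard bodies have corners, and bodies with bounded curvature can be easier [LG23]. (iii) The constants and logarithmic powers are large, and dimensions below $C\log^2(1/\epsilon)$ are not covered by Theorem 1.

## A Related Work

**One convex problem.** Maxima of affine functions are the classical hard instances [NY83]. Kerger [Ker26] obtained a nearly quadratic bound for deterministic algorithms with exact values. His argument keeps a product of uncertainty sets for the rows, tracks their codimension and volume, and uses the fact that the minimizer depends on their average. Proposition 4.3 builds on these ideas, with a Gaussian potential that handles randomization and many problems at once. Vempala [Vem26] proved a randomized membership bound for linear optimization over bodies of aspect ratio $\mathcal O(n^{3/2})$.

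**Stationary points.** Hidden directions that must be discovered in sequence go back, in this setting, to [CDHS20]. About $\epsilon^{-2}$ gradient queries are now known to be necessary even in fixed dimension [arX26b, arX26c], and we claim nothing new about gradient queries. Li and Pan [LP26] proved the $\epsilon^{-4}$ subgradient bound for weakly convex functions in high dimension. A known concave quadratic over a hidden body is also used in [arX26a], to count projections.

**Preprocessing.** Independent caps are the classical way to produce many convex bodies [Bro76]. Removing auxiliary input by fixing a small part of a random oracle is Unruh's presampling idea [Unr07]. We give a direct proof of the version we need.

## B The Library

### B.1 Good Libraries

Each of the events $|\|u_i\|^2-1|\le\delta/2$ and $\|a_{ij}\|\le2\sqrt m$ fails with probability at most $2e^{-cm}$. The second gives $\|b_{ij}\|\le3\sqrt q$.

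Put $\tilde a=\sqrt{q/m}\,a_{ij}$. Then

$$\langle b_{ij},p_{i'}\rangle=\begin{cases}\langle v_i,v_{i'}\rangle-\langle\tilde a,u_{i'}\rangle,&i'\ne i,\\ 1-\|u_i\|^2-\langle\tilde a-u_i,u_i\rangle,&i'=i.\end{cases}$$

In each case, the first vector in the last inner product is a centered Gaussian independent of $u_{i'}$, with covariance at most $(q/m)I$. Given $\|u_{i'}\|^2\le2$, that product is below $-\delta/2$ with probability at most $e^{-cm/q}$. The total failure probability is at most $5M^2qe^{-cm/q}\le1/2$.

### B.2 A Growth Inequality

Fix a good library, a level $\ell$, an index $i$ and a point $\zeta$. Put $d=\|\zeta-p_i^\ell\|$. Let $\bar b=\bar b_i$ if $\ell=1$, and $\bar b=0$ otherwise. Suppose

$$\varphi\ge(\|\zeta\|^2-2-\delta)_++(\langle\bar b,\zeta\rangle-\delta)_+ .$$

We have $2e_i^\ell=p_i^\ell+\bar b$, $\langle e_i^\ell,p_i^\ell\rangle=1$ and $\|p_i^\ell\|^2\le2+\delta$. Expanding $2\langle p_i^\ell,\zeta\rangle=\|p_i^\ell\|^2+\|\zeta\|^2-d^2$ gives

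$$\langle e_i^\ell,p_i^\ell-\zeta\rangle\ge d^2/4-\delta-\varphi/2. \tag{7}$$

### B.3 Proof of Proposition 4.3

We may assume that the player is deterministic.

**A modified game.** After each probe, *release* every index $i$ with $\|\mathbb E[u_i\mid\text{history}]\|\ge1/4$, by adding all its rows to the history. Answer guesses using released indices only. The player ignores the additional rows. In this game a guess adds no information to the history.

**The conditional law.** For an affine subspace $\mathcal F$, let $o$ be its point nearest the origin. Let $\gamma_{\mathcal F}$ be the standard Gaussian on $\mathcal F$ centered at $o$.

We claim that, given the history, the rows are independent, and row $\rho$ has law $\gamma_{\mathcal F_\rho}$ conditioned on a convex set $\mathcal C_\rho\subseteq\mathcal F_\rho$ of positive measure. This holds initially. A release replaces some subspaces by points. A probe imposes linear equations on the returned row, and confines each other row to a strict or non-strict sublevel set of its score. These sets are convex, so the claim persists almost surely.

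Define

$$\Phi_\rho=\frac{\|o_\rho\|^2}4+\log\frac1{\gamma_{\mathcal F_\rho}(\mathcal C_\rho)} .$$

For $\lambda$ parallel to $\mathcal F_\rho$, the conditional expectation of $e^{\langle\lambda,a_\rho-o_\rho\rangle}$ is at most $e^{\|\lambda\|^2/2}/\gamma_{\mathcal F_\rho}(\mathcal C_\rho)$. Apply Jensen's inequality with $\lambda$ equal to the conditional mean of $a_\rho-o_\rho$. This gives

$$\|\mathbb E[a_\rho\mid\text{history}]\|^2\le\|o_\rho\|^2+2\log\frac1{\gamma_{\mathcal F_\rho}(\mathcal C_\rho)}\le4\Phi_\rho. \tag{8}$$

Freeze $\Phi_\rho$ just before row $\rho$ is released, and let $\Phi=\sum_\rho\Phi_\rho$. Initially $\Phi=0$.

**One probe.** Let $V_\rho$ be the projection of $V$ onto the direction space of $\mathcal F_\rho$. An outcome is a row $\rho$ together with $s=\Pi_{V_\rho}(a_\rho-o_\rho)$. It increases $\|o_\rho\|^2$ by $\|s\|^2$ and leaves the other subspaces unchanged.

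Let $\phi$ be the standard Gaussian density on $V_\rho$, and use primes for the updated sets. The density of the outcome is

$$\pi(\rho,s)=\phi(s)\prod_{\kappa}\frac{\gamma_{\mathcal F'_\kappa}(\mathcal C'_\kappa)}{\gamma_{\mathcal F_\kappa}(\mathcal C_\kappa)} ,$$

where $\kappa$ ranges over all rows. Wherever this density is positive, released rows contribute the factor 1, and

$$e^{\Phi'-\Phi}=\frac{e^{\|s\|^2/4}\phi(s)}{\pi(\rho,s)}.$$

Therefore

$$\mathbb E\big[e^{\Phi'-\Phi}\mid\text{history}\big]\le\sum_\rho\int_{V_\rho}e^{\|s\|^2/4}\phi(s)\,ds\le Mq\,2^{(\dim V)/2}.$$

So $\exp(\Phi-\text{weight spent})$ is a supermartingale. At the end of the game, $\mathbb E\Phi\le Z$ by Jensen's inequality.

**Few indices are released.** Let $\mathcal G_i$ be the history stopped just before $i$ is released, or at the end if it never is. The rows $a_{i1},\dots,a_{iq}$ are independent both initially and given $\mathcal G_i$. Hence

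$$\mathbb E\Big\|\mathbb E\Big[\sum_ja_{ij}\,\Big|\,\mathcal G_i\Big]\Big\|^2=qm-\sum_j\mathbb E\operatorname{tr}\operatorname{Cov}(a_{ij}\mid\mathcal G_i)=\sum_j\mathbb E\|\mathbb E[a_{ij}\mid\mathcal G_i]\|^2 .$$

Summing over $i$ and using (8) gives

$$\sum_i\mathbb E\|\mathbb E[u_i\mid\mathcal G_i]\|^2\le\frac{4Z}{qm}.$$

Each released index contributes at least $1/16$. The expected number of releases is thus at most $64Z/(qm)$.

**Other indices are not found.** A standard Gaussian with any center, conditioned on a convex set, has covariance at most $I$ [BL76]. This applies to every exponential tilt of a row's conditional law. So the centered log-moment generating function of each row is at most $\|\lambda\|^2/2$.

For a guess $h$ and an unreleased $i$, the variable $\langle h,u_i\rangle$ therefore has conditional mean below $1/4$ and sub-Gaussian variance proxy $1/m$. It reaches $1/2$ with probability at most $e^{-m/32}$.

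The two games thus agree except with probability $Q'Me^{-m/32}$. When they agree, every found index is released. Markov's inequality finishes the proof. $\square$

## C Landscape Analysis

For a node at level $\ell$, abbreviate

$$E=E_{\ell-1},\quad W=W_{\ell-1},\quad r=r_\ell,\quad H_\pm=H_{\nu^\pm},\quad\eta=\eta_\ell=E^{-1/10}.$$

Then $W=\eta E$, $r=\eta^{-5}$ and $r/W=\eta^4$. Since $E_\ell\ge2^\ell E_0$, the sum $\sum_\ell\ell\eta_\ell$ tends to 0 as $E_0\to\infty$. The constants in this appendix do not depend on $E_0$, which is fixed last.

We use the standard inequality $\|\nabla h\|^2\le2L'h$ for a non-negative $L'$-smooth function $h$ on a Euclidean space.

### C.1 Proof of Lemma 4.1

We argue by induction on the level. We have $\tau=0$ unless $H_-\le2W$, and $2W+r\le E$. Hence $E+W\le A\le E_\ell$. So $0\le H_\nu\le E_\ell$, and

$$D:=A-H_+\in[W,3E]. \tag{9}$$

Let $L'\ge1$ bound the Hessians of both children. The functions $w,\theta$ have gradients $\mathcal O(1/r)$ and Hessians $\mathcal O(1/r^2)$.

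Where the derivatives of $\tau$ are non-zero, $\|\nabla H_-\|^2\le4L'W$. So $\|\nabla\tau\|\le C\sqrt{L'/W}$ and $\|\nabla^2\tau\|\le CL'/W$. It follows that

$$\|\nabla^2A\|\le(1+C\eta)L',\qquad\|\nabla D\|\le C\sqrt{L'E}.$$

The Hessian

$$\nabla^2H_\nu=w\nabla^2H_++(1-w)\nabla^2A-\nabla w\nabla D^\top-\nabla D\nabla w^\top-D\nabla^2w$$

therefore has norm at most $(1+C\eta)L'+C\sqrt{L'}$. The square root of this bound is at most $(1+C\eta)\sqrt{L'}+C$. Iterating with $\sum\eta_\ell\le1$ gives the bound $C_0\ell^2$.

Thus $H+L\|z\|^2/2$ is convex, and so is $\Psi$. Since $q\le E_k$, we have $\|b_{ij}\|\le R$. On $\mathcal B$, then,

$$0\le\Psi\le\frac{E_k+R^2+LR^2}{3LR^2}+\frac16\le1 .$$

The Lipschitz constant of $F$ there is at most $(\sqrt{2LE_k}+R+2LR)/(3LR)\le2$. $\square$

### C.2 Absence of Other Stationary Points

Write $P(z)=\sum_\ell P_\ell(z_\ell)$. Each $P_\ell$ is convex and non-negative. It vanishes at 0 and at every $r_\ell p_i^\ell$.

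**Lemma C.1.** *In the notation of (2), suppose $d=\|\zeta-p_i^\ell\|\ge1/8$. Let $h=(\zeta-p_i^\ell)/d$ and $\xi\in\partial P_\ell(z_\ell)$. Then*

$$\langle\xi,h\rangle\ge0\qquad\text{and}\qquad\langle\xi+r\nabla\theta,h\rangle\ge4\sigma.$$

*Proof.* Put $\varphi=P_\ell(z_\ell)/r$. Convexity gives $\langle\xi,h\rangle\ge\varphi/d\ge0$.

By (1), $r\nabla\theta=-se_i^\ell$ with $s\in[0,1/4]$, and $s\ge1/8$ when $\|\zeta\|\le2$. Inequality (7) applies because $Lr\ge1$. Since $\delta\le d^2/8$, it gives

$$\langle\xi+r\nabla\theta,h\rangle\ge\frac\varphi{2d}+\frac{sd}8 .$$

If $\|\zeta\|\le2$, the second term is at least $2^{-9}=4\sigma$. Otherwise $\varphi\ge\|\zeta\|^2-3\ge\|\zeta\|/2$ and $d\le2\|\zeta\|$, so the first term is at least $1/8$. $\square$

**Lemma C.2.** *If $\xi\in\partial P(z)$ and $\|\nabla H(z)+\xi\|<\sigma$, then $H(z)\le W_k$.*

*Proof.* Let $\sigma_0=2\sigma$ and $\sigma_\ell=\sigma_{\ell-1}-C_1\ell\eta_\ell$, with $C_1$ a large absolute constant. For large $E_0$ we have $\sigma_k\ge\sigma$.

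We prove the following by induction on the level $\ell$ of $\nu$. For every $\lambda\ge1$ and every $\xi=(\xi_1,\dots,\xi_\ell)$ with $\xi_j\in\partial P_j(z_j)$,

$$\|\nabla H_\nu+\lambda\xi\|<\sigma_\ell\quad\Longrightarrow\quad H_\nu\le W_\ell .$$

This is trivial at the leaves. Assume the left side at level $\ell\ge1$.

If $d\ge1/8$, the derivative of $H_\nu$ along $h$ in block $\ell$ is

$$\frac{8\chi'(2-8d)}rD+(1-w)\tau\langle r\nabla\theta,h\rangle .$$

By (1), (9) and Lemma C.1,

$$\eta^{-4}\min\{w,1-w\}^{2/3}+4\sigma(1-w)\tau<2\sigma. \tag{10}$$

If $d<1/8$, then $w=1$ and (10) holds as well. In both cases $\min\{w,1-w\}\le\eta^6$.

The gradient of $H_\nu$ in the lower blocks is $w\nabla H_++(1-w)a\nabla H_-$, where

$$a=1-\eta^4\theta\,\chi'(2-H_-/W)\in[1-2\eta^4,1].$$

Also $\|\nabla H_\pm\|\le C\ell\eta^{-5}$. Let $\xi'=(\xi_1,\dots,\xi_{\ell-1})$.

*Case $w\le\eta^6$.* Then $\|a\nabla H_-+\lambda\xi'\|<\sigma_\ell+C\ell\eta$. Dividing by $a$ gives $\|\nabla H_-+(\lambda/a)\xi'\|<\sigma_{\ell-1}$. By induction $H_-\le W$, so $\tau=1$. This contradicts (10).

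*Case $w\ge1-\eta^6$.* Then $\|\nabla H_++\lambda\xi'\|<\sigma_{\ell-1}$, so $H_+\le W$. Hence

$$H_\nu\le W+3\eta^6E=(1+3\eta^5)W\le W_\ell.\qquad\square$$

### C.3 Proof of Proposition 4.2

1) Let $z=Ry^+$. There are $\xi\in\partial P(z)$ and $\lambda\ge0$ with

$$\|\nabla H(z)+\xi+\lambda z\|\le600LR\epsilon<\sigma,$$

and $\lambda=0$ unless $\|z\|=R$.

Suppose $\|z\|=R$. Since $\sum_\ell r_\ell^2\le E_k$, we have $\langle\xi,z\rangle\ge P(z)\ge6LE_k$. Hence

$$\langle\nabla H(z)+\xi+\lambda z,z\rangle\ge6LE_k-3\sqrt{2L}\,E_k\ge R,$$

a contradiction. So $\lambda=0$, and Lemma C.2 gives $H(z)\le W_k$. Finally,

$$H(Ry)\le W_k+\sqrt{2LE_k}\,R\epsilon\le W_k+\sqrt{E_k}\le E_k/4.$$

2) Let $x$ be $\epsilon$-stationary, and let $x^+=(g^+,y^+,t^+)=\Pi_{\mathcal K}(x-\nabla f_\alpha(x))$. Then $\|x-x^+\|\le\epsilon$ and

$$\operatorname{dist}\big(0,50\nabla f_\alpha(x^+)+N_{\mathcal K}(x^+)\big)\le100\epsilon\le0.01 .$$

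The origin is a Slater point, so the normal cone is generated by subgradients of active constraints. Thus there are $\xi_\beta\in\partial\Psi_\beta(y^+)$ and non-negative multipliers, vanishing on inactive constraints, such that each of

$$-40g_\alpha+4\sum_\beta\mu_\beta g_\beta+\lambda_gg^+,\qquad-\frac{y^+}3+\sum_\beta\mu_\beta\xi_\beta+\lambda_yy^+,\qquad1-\sum_\beta\mu_\beta+\lambda_{\rm top}-\lambda_{\rm bot}$$

has norm at most $100\epsilon$.

If $t^+=2$, no cap is active and the third expression is at least 1. So $\lambda_{\rm top}=0$ and $\sum_\beta\mu_\beta\le1.01$.

The first expression now gives $\|\lambda_gg^+-40g_\alpha\|\le4.05$. Hence $\lambda_g>0$, $\|g^+\|=1$ and $\langle g_\alpha,g^+\rangle\ge0.99$. For $\beta\ne\alpha$ this implies $\langle g_\beta,g^+\rangle<1/2$, so cap $\beta$ is inactive. Cap $\alpha$ gives $t^+\ge-0.04$, so $\lambda_{\rm bot}=0$.

Therefore $|\mu_\alpha-1|\le100\epsilon$. Dividing the second expression by $\mu_\alpha$ gives the hypothesis of part 1. $\square$

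## D Information Analysis

### D.1 Proof of Proposition 4.4

The cap constraint is the intersection of $Mq+1$ convex *pieces*, one for each term of the maximum in $P$. For normals, the oracle uses a fixed subgradient of the first piece with the smallest exit time.

Fix a deterministic algorithm of cost at most $Q\le2^km^2$. Treat its output as one more, degenerate, segment. Let $X$ be the union of its at most $Q+1$ segments, viewed in the variable $z=Ry$.

**Step 1: nodes cannot be skipped.** Fix a good library. For a node $\nu$ at level $\ell$, say that a segment

- *hits* $\nu$ if it contains a point with $\|z_\ell/r_\ell-p^\ell_{i(\nu)}\|\le1/4$;
- *exposes* $\nu$ if it contains a point with $H_{\nu^-}\le2W_{\ell-1}$.

The targets at each level have norm at most $3/2$ and are more than 1 apart. So a segment passes within $1/4$ of at most 8 of them.

Fix $\nu$ and all other addresses. Let $H^\circ$ be obtained by setting $w=\theta=0$ at $\nu$. It does not depend on $i(\nu)$. It agrees with $H$ near every segment that neither hits nor exposes $\nu$.

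Run the algorithm with answers computed from $H^\circ$, stopping at cost $Q$. The first segment of the true run that hits or exposes $\nu$ also occurs in this run, whose segments are independent of $i(\nu)$. Hence $\nu$ is hit but never exposed with probability at most $8(Q+1)/M$.

By a union bound, except with probability

$$\frac{8(Q+1)2^k+4^k}M\le0.002,$$

all addresses are distinct and every node that is hit is also exposed. Assume this event.

**Step 2: a low output requires many hits.** Let $N_\nu$ count the level-1 nodes in the subtree of $\nu$ that are hit. We claim that, at level $\ell\ge1$,

$$\min_XH_\nu\ge E_\ell-E_0-\kappa_\ell N_\nu, \tag{11}$$

where, in the abbreviations of Appendix C,

$$\kappa_1=E_0+W_0,\qquad\kappa_\ell=\kappa_{\ell-1}\frac{E+W}{E-E_0-2W}.$$

At level 1, a node that is not hit has $H_\nu\ge E_0+W_0=E_1-E_0$ on $X$. For a node that is hit, the right side of (11) is 0.

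Let $\ell\ge2$. If $\nu$ is not hit, then $H_\nu\ge H_-+E+W$ on $X$, and (11) follows by induction.

If $\nu$ is hit, it is exposed. Induction gives $\kappa_{\ell-1}N_{\nu^-}\ge E-E_0-2W$, that is, $\kappa_\ell N_{\nu^-}\ge E+W$. By (9), on $X$,

$$H_\nu\ge H_+\ge E_\ell-E_0-(E+W)-\kappa_{\ell-1}N_{\nu^+}\ge E_\ell-E_0-\kappa_\ell N_\nu .$$

This proves (11).

Since $E_0/E\le2^{1-\ell}$ and $\sum\eta_\ell$ is small, $\kappa_k\le CE_0$. If the output is low, (11) at the root shows that at least $c2^k$ level-1 nodes are hit. Their addresses are distinct.

**Step 3: simulation by probes and guesses.** A player in the game of Sec. 4.2 draws the addresses and runs the algorithm.

For each segment, let $\Gamma$ be its image under $z\mapsto z_1/r_1$. The player takes a $1/4$-net of $\Gamma\cap\mathcal B(0,2)$ with at most 9 points. It guesses the normalized second half of each net point, when this is non-zero.

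Suppose the library is good and $p_i$ is within $1/4$ of $\Gamma$. Then one of these halves is within $1/2$ of $u_i$. Its normalization has inner product at least $\sqrt{\|u_i\|^2-1/4}\ge1/2$ with $u_i$, so $i$ is found.

The function $H$ depends on the library only through the level-1 switches $w$. The player can therefore compute $H$ near the segment by setting $w=0$ at level-1 nodes whose address has not been found.

The player next makes one probe, scoring each row by minus the exit time of its piece. At each point of the segment, that piece is an affine inequality in $a_{ij}$. The sublevel sets of the score are intersections of such inequalities, so the score is quasi-convex. It depends only on $\Pi_Va_{ij}$, where $V$ is spanned by the second halves of $z_1$ at the two endpoints.

The probe, together with the piece that has no row, determines the exit time from the cap. If a normal is requested, the player uses $V=\mathbb R^m$ instead. These rules define a legal strategy for every library, and an exact simulation for good ones.

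The total weight is at most $Q(2+\log(Mq))\le CQ\Lambda$. By Steps 1–2 and Proposition 4.3,

$$\Pr(\text{good library and low output})\le0.002+\frac{CQ\Lambda}{qm2^k}+9(Q+1)Me^{-m/32}\le\frac1{40}.$$

Conditioning on a good library at most doubles this probability. $\square$

### D.2 Proof of Proposition 4.5

**Locality.** A gauge query starting outside $\mathcal K_0$ is answered without consulting any cap. Otherwise, clip its ray to a segment in $\mathcal K_0$. Say that it *touches* cap $\beta$ if $\langle g_\beta,g\rangle\ge1/2$ at an endpoint.

Untouched caps hold strictly along the segment. The answer is therefore determined by $\mathcal K_0$ and one cap query to each touched cap.

If $j$ of the vectors $g_\beta$ have inner product at least $1/2$ with some $g\in\mathcal B$, their sum shows that $j^2/4\le j+j^2\delta$. Hence $j\le4$, and a query touches at most 8 caps.

**Removing the preprocessing.** Assume $S\ge1$. Let $I$ denote the data of all caps, and let $U$ be the preprocessed string. Let $\mathbb P$ be their joint law and $\mathbb P'$ the product of their marginals. Then $\mathrm{KL}(\mathbb P\|\mathbb P')$ is the mutual information of $U$ and $I$, which is at most $S$.

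Under either law, run the algorithm $T=200S$ times on the same $(U,I)$, with independent indices $\alpha_j$ and seeds. Stop each run at cost $Q$. Let $Y_j$ record $\alpha_j$, the seed, and the full data of cap $\alpha_j$ and of every cap touched in run $j$. Whether run $j$ wins is determined by $(U,Y_j)$.

By data processing and the chain rule, some $j\le T$ satisfies

$$\mathbb E_{\mathbb P}\,\mathrm{KL}\big(\mathbb P(Y_j\mid U,Y_{<j})\,\big\|\,\mathbb P'(Y_j\mid U,Y_{<j})\big)\le S/T. \tag{12}$$

Under $\mathbb P'$, given $(U,Y_{<j})$, the unrecorded caps are still independent with their original law. At most $T(8Q+1)$ caps are recorded.

If $\alpha_j$ is unrecorded, condition also on all other caps. Run $j$ is then an algorithm of cost at most $Q$ against one fresh cap. So the conditional winning probability under $\mathbb P'$ is at most

$$\frac1{20}+\frac{T(8Q+1)}J\le\frac1{10},$$

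provided the constant in $2^{cn}$ is small compared with the one defining $J$.

By (12), Pinsker's inequality and Jensen's inequality, passing to $\mathbb P$ adds at most $\sqrt{S/(2T)}=1/20$. Under $\mathbb P$, every run has the same winning probability. $\square$

## E Complexity Analysis

### E.1 Proof of Theorem 2

Let $a=2$ in the linear case and $a=1$ in the strongly convex case. Use a good library with

$$M=1,\qquad m=\Big\lfloor\frac{n-2}4\Big\rfloor,\qquad q=\min\{\lfloor cm/\log n\rfloor,\lfloor c\epsilon^{-a}\rfloor\}.$$

Put $s=1/(3\sqrt q)$. Let $\varrho=(2+\delta)^{-1/2}$ in the linear case and $\varrho=s$ in the other. For $y\in\mathbb R^{2m}$, define

$$\Psi(y)=s\max\big\{0,\max_j\langle b_{1j},y\rangle-\delta\varrho\big\}.$$

This function takes values in $[0,1]$ on $\mathcal B$. Write $\zeta=y/\varrho$ and $d=\|\zeta-p_1\|$, and call $y$ winning if $d\le1/2$.

As in Step 3 of Appendix D.1, each cap query is one probe, and a winning point yields a successful guess. By Proposition 4.3, the cap is $Q$-hard for $Q=cqm/\log n$. Form the body (5) from these caps. By Proposition 4.5, it suffices to show that $\epsilon$-optimal points win.

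The point $x^\sharp=(g_\alpha,\varrho p_1,0)$, with $p_1$ from cap $\alpha$, is feasible. Every feasible point satisfies

$$t+40(1-\langle g_\alpha,g\rangle)\ge\Psi_\alpha(y). \tag{13}$$

*Linear case.* Take $50f=t-40\langle g_\alpha,g\rangle-s\langle e_1,y\rangle$. Since $\|\zeta\|^2\le2+\delta$, (7) applies with $\varphi=\Psi_\alpha(y)/(s\varrho)$. Together with (13), it gives

$$50(f(x)-f(x^\sharp))\ge s\varrho\,(d^2/4-\delta).$$

*Strongly convex case.* Take $50f=\|x-\bar x\|^2/2$ with $\bar x=(41g_\alpha,2se_1,-1)$. Bound the $g$ and $t$ terms below by their linearizations at $x^\sharp$. Then (13) gives

$$50(f(x)-f(x^\sharp))\ge s^2\Big(\langle\bar b_1,\zeta\rangle-\delta+\tfrac12\|\zeta-p_1-\bar b_1\|^2-\tfrac12\|\bar b_1\|^2\Big)\ge s^2\Big(\frac{d^2}2-2\delta\Big).$$

The last step uses $\langle\bar b_1,p_1\rangle=1-\|u_1\|^2\ge-\delta$.

In both cases, the choice of $q$ makes $f(x)-f(x^\sharp)>\epsilon$ whenever $d>1/2$. $\square$

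### E.2 Proof of Theorem 3

We use three results of [LSV18]. In each, the accuracy $\eta$ enters the cost only through logarithmic factors.

- **Theorem 1.** With constant probability, $\tilde{\mathcal O}(n^2)$ membership queries give a point within $\eta$ of $\mathcal K$ that minimizes a given convex function to relative accuracy $\eta$.
- **Theorem 14.** Given $x$, with probability $1-\eta$, $\tilde{\mathcal O}(n)$ membership queries either *accept* $x$, certifying $\operatorname{dist}(x,\mathcal K)\le\eta$, or return a *cut*. A cut is a unit vector $h$ with $\langle h,x'-x\rangle\le\eta$ whenever $\mathcal B(x',\eta)\subseteq\mathcal K$.
- **Lemma 20.** An $\eta$-approximate subgradient of a bounded convex function on a ball costs $\tilde{\mathcal O}(n)$ evaluations.

If $x$ is within $\eta$ of $\mathcal K$, then $\tilde x=x/(1+\eta/r_{\rm i})$ is feasible, and $\|x-\tilde x\|\le3\eta/r_{\rm i}$.

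**The bound $\tilde{\mathcal O}(n^2\epsilon^{-2})$.** An exact PGD step decreases $f$ by at least $\|G(x)\|^2/2$. The first result, repeated logarithmically many times, gives a feasible point within $c\epsilon^2$ of each projection. Stop when a computed step is shorter than $\epsilon/2$. This happens within $\mathcal O(\epsilon^{-2})$ steps, at an $\epsilon$-stationary point.

**The bound $\tilde{\mathcal O}(nr_{\rm i}^{-2}\epsilon^{-4})$.** We use Polyak's switching method [Pol67] with the envelope analysis of [DD19, HL23]. Let $\beta=c\epsilon^2$, $T=\lceil24/(\beta r_{\rm i})^2\rceil$ and $\eta=1/(100T)$.

Start at 0 and make $T$ steps. If $x$ is accepted, move to $x-\beta\nabla f(x)$. Otherwise move to $x-\beta r_{\rm i}h/2$. With probability at least $0.99$ all answers are correct, and we assume this. Define

$$\mathcal E(x)=\min_{x'\in(1-\beta)\mathcal K}\{f(x')+\|x'-x\|^2\},$$

and let $x'$ be the minimizer.

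Since $\mathcal B(x',\beta r_{\rm i})\subseteq\mathcal K$, a cut satisfies $\langle h,x-x'\rangle\ge\beta r_{\rm i}-2\eta\ge\beta r_{\rm i}/2$. A cut step therefore decreases $\mathcal E$ by at least $\beta^2r_{\rm i}^2/4$.

For an accepted point, write $G=G(\tilde x)$. We have $\langle\nabla f(\tilde x),G\rangle\ge\|G\|^2$. Testing the minimum with $(1-\beta)(\tilde x-G/3)$ gives

$$f(x)-\mathcal E(x)\ge\|G\|^2/6-C\beta.$$

Smoothness gives $\langle\nabla f(x),x-x'\rangle\ge f(x)-\mathcal E(x)$. So an accepted step decreases $\mathcal E$ by at least $\beta\|G\|^2/3-C\beta^2$.

The total decrease is at most 3. If $T'$ points are accepted, then

$$\frac\beta3\sum_{\rm accepted}\|G\|^2+(T-T')\frac{\beta^2r_{\rm i}^2}4\le3+C\beta^2T' .$$

By the choice of $T$, we get $T'>0$, and the average of $\|G\|^2$ over accepted points is at most $C\beta$. Return $\tilde x$ for a uniformly chosen accepted point, and apply Markov's inequality.

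**Convex objectives.** The first result gives $\tilde{\mathcal O}(n^2)$ directly. For the other bounds, let $\gamma$ be the gauge of the well-rounded body $\mathcal K$. It is 2-Lipschitz and can be evaluated by bisection.

On $\mathcal B(0,3)$, the function $f+3(\gamma-1)_+$ agrees with $f$ on $\mathcal K$ and is at least $f(x/\max\{1,\gamma(x)\})$. It therefore suffices to minimize it over this ball. The classical subgradient method takes $\mathcal O(\epsilon^{-2})$ steps, or $\tilde{\mathcal O}(\epsilon^{-1})$ under strong convexity. By the third result, each step costs $\tilde{\mathcal O}(n)$ membership queries. $\square$
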